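# Complexity of Learning: The Case of Oversized Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that a binary task of $t$ items can be performed by a threshold network with $h$ hidden neurons, where $h\ge2$ is a constant. We prove that it is NP-hard, under randomized reductions, to load the task into a layered threshold network with $t^{1/2-1/(2h)-\varepsilon}$ neurons, whatever its depth and weights. About $\sqrt t$ neurons suffice for every one-output task, so $1/2$ is the exact exponent of approximability of the smallest network. The same tasks are hard for arbitrary Boolean circuits, up to a size that approaches the square of the stimulus size as $h$ grows.**

## I. Introduction

When a neural network is difficult to train, the usual remedy is to take a larger one. It is therefore natural to ask how many extra neurons make the loading problem easy.

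Judd [1] showed that loading is NP-complete in general. Oláh and Szepesvári [2] proved this for fully connected layered networks. For threshold neurons their theorems use "don't care" symbols, many outputs, and a narrow hidden layer. Blum and Rivest [3] had proved NP-completeness for the three-node network, and DasGupta and Hammer [4] treated approximate loading with a first layer of fixed size. If the task is performable with two hidden neurons, loading stays hard when the learner may use an intersection of any constant number of neurons [5]. For real stimuli, Khot and Saket [6] allow any function of constantly many neurons, and any constant advantage over guessing. For general programs and circuits, Hirahara [7] proved NP-hardness of approximating the least size within a sub-polynomial factor. Hardness for all polynomial sizes is known under cryptographic assumptions, when the number of hidden neurons grows [8].

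Here we determine the answer up to the exponent. Our main theorem (Theorem IV.1) concerns strictly binary tasks with one output and $t$ items. It says that a task performable with $h$ hidden neurons is hard to tell from a task on which no layered network of $t^{1/2-1/(2h)-\varepsilon}$ neurons does noticeably better than guessing. The latter networks may have any depth and arbitrary real weights. The theorem also covers every kind of hypothesis that can be written down in $t^{1-\varepsilon}$ bits. For large $h$ this includes circuits of nearly $s^2$ gates, where $s$ is the stimulus size. A matching construction (Theorem V.1) loads every one-output task with $\sqrt t$ neurons, up to logarithmic factors. It is a binary version of known memorization results [9], [10].

We start from the recent theorem of Hair and Sahai [11] on the minimum distance of real linear codes. Several other ideas are borrowed as well. Barta, Ishai, Ostrovsky and Wu [12] hide a bit under sparse noise that a short codeword avoids. Hirahara [7] masks examples with random keys that a small hypothesis cannot store. Fourier analysis is used in [13] to replace short messages by linear sketches. Rounding a neuron by anti-concentration is familiar for product distributions [14], and maximal dissociated sets are a tool of inverse Littlewood–Offord theory [15]. What we add is a masking which a constant number of neurons can remove, although nearly a quadratic number of bits is needed otherwise, and a binary coding under which weights of high precision do not help.

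## II. Terminology

### A. Tasks

A *task* of stimulus size $s$ is a set $T\subset\{0,1\}^s\times\{0,1\}$ of stimulus–response pairs, called *items*. In the language of [2], our tasks are strictly binary and have response size one. Hardness for them implies hardness for extended binary tasks. We write $t=|T|$. A task is *well defined* if its stimuli are distinct. The *score* of a Boolean function on $T$ is the fraction of items that it answers correctly.

### B. Architectures and node functions

All neurons use the basis LSF: a neuron fires if a weighted sum of its inputs exceeds a threshold. Weights and thresholds are arbitrary real numbers. An FCL (fully connected layered) network of type $(s,n_1,\dots,n_{p-1},1)$ has $s$ input sites followed by layers of the given sizes, and each neuron reads the whole preceding layer. Input sites are not counted as neurons. A network *performs* $T$ if its score is 1.

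### C. The computational problem

Let $\nu(T)$ be the least number of neurons in an FCL network, of any depth, that performs $T$. We ask how closely a polynomial time algorithm can approach $\nu(T)$.

Our reduction starts from a 3-CNF formula $\varphi$. It is randomized and errs with probability $o(1)$. Thus a randomized polynomial time algorithm for the target problem gives NP $\subseteq$ BPP, which is equivalent to NP = RP. Inequalities are claimed for sufficiently long $\varphi$, and implied constants may depend on the fixed parameters.

### D. Results that we use

**Theorem II.1** (Hair and Sahai [11, Theorem 1.6], for the real field) *Fix $0<\eta<1$. A deterministic polynomial time algorithm maps $\varphi$ to an integer matrix $H$ with $n_0$ columns and a positive integer $d$, with the following properties. If $\varphi$ is satisfiable, some nonzero real vector in $\ker H$ has at most $d$ nonzero entries. Otherwise every such vector has more than $n_0^{1-\eta}d$ nonzero entries.*

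We also need two classical facts.

- A neuron with $K$ inputs divides $M\ge2$ given points in at most $M^{K+1}$ ways [16].
- Suppose that a class of Boolean functions divides any $2t$ points in at most $\Pi$ ways. Draw $t\ge2/\gamma^2$ items independently from a distribution. Except with probability $4\Pi e^{-\gamma^2t/8}$, the score of every member of the class is within $\gamma$ of its probability of answering correctly [17]. We call this the VC inequality.

## III. Tasks built from formulas

Fix an integer $h\ge2$ and a rational $0<\varepsilon<1/4$, and put $\delta=\varepsilon/10$.

### A. Spread subspaces

Theorem II.1 counts nonzero entries, however tiny they are. Our stimuli have room for only a few digits per coordinate, so we need a quantitative version.

**Proposition III.1** *From $\varphi$ one can compute in polynomial time an integer $N\ge|\varphi|$, a rational subspace $L\subseteq\mathbb R^N$, and a vector $\lambda\in\mathbb Z^N$ with $\|\lambda\|_1\le\Lambda:=2^{\lceil N^\delta\rceil}$, such that:*

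*(i) If $\varphi$ is satisfiable, some nonnegative $w\in L$ has at most $N^\delta$ nonzero entries, $\|w\|_1\le\Lambda$ and $\lambda\cdot w\ge1$.*

*(ii) Otherwise every $w\in L$ has at least $N^{1-\delta}$ entries of absolute value at least $|\lambda\cdot w|/\Lambda$.*

Proof. Apply Theorem II.1 with $\eta=\delta/2$ and let $C=\ker H$. If $d\ge n_0^\eta$, then $\varphi$ is satisfiable exactly when $C\ne\{0\}$. We test this, and output $N=|\varphi|$, $\lambda=e_1$, and $L=\mathbb R^N$ or $L=\{0\}$ accordingly. So assume $d<n_0^\eta$. In particular $n_0\ge2$.

Every minor of $H$ has absolute value at most $D=n_0!\,(1+\max|H_{ij}|)^{n_0}$. Put
$$Q=(D+1)^{n_0},\qquad \lambda_0=\bigl(1,\,D+1,\,\dots,\,(D+1)^{n_0-1}\bigr).$$
Both $n_0D$ and $\|\lambda_0\|_1$ are at most $Q$. Let $l\ge1$ be least such that
$$N:=2n_0^{\,l}\ge\bigl(|\varphi|+\lceil\log_2Q\rceil\bigr)^{2/\delta}.$$
Then $N$ is polynomial in $|\varphi|$. Since $l\le\log_2N$ and $\log_2Q\le N^{\delta/2}$, we have $2Q^{2l}\le\Lambda$. Define
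$$L=\{(w',w''):w'-w''\in C^{\otimes l}\},\qquad \lambda=(\lambda_0^{\otimes l},-\lambda_0^{\otimes l}).$$
Then $\|\lambda\|_1\le2Q^l\le\Lambda$.

For (i), take a nonzero $c\in C$ with the fewest nonzero entries. By Cramer's rule it can be scaled to have integer entries of absolute value at most $D$. The last nonzero term of $\lambda_0\cdot c$ outweighs all the earlier ones together. So, changing the sign of $c$ if necessary, $\lambda_0\cdot c\ge1$. Let $w$ consist of the positive and negative parts of $c^{\otimes l}$. It has at most $d^l\le N^\delta$ nonzero entries, $\|w\|_1\le Q^l$, and $\lambda\cdot w\ge1$.

For (ii), we first claim that every nonzero $c\in C$ has more than $n_0^{1-\eta}$ entries of absolute value at least $\|c\|_\infty/Q$. Let $I$ be the set of these entries. If $|I|\le n_0^{1-\eta}$, the columns of $H$ indexed by $I$ are independent. Cramer's rule then expresses each entry in $I$ through the entries outside $I$, with coefficients of absolute value at most $D$. This gives $\|c\|_\infty<n_0D\|c\|_\infty/Q\le\|c\|_\infty$, a contradiction.

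Now let $w=(w',w'')\in L$ and $W=w'-w''$. We may assume $W\ne0$. Every axis-parallel line of the $l$-dimensional array $W$ belongs to $C$. Start from an entry of largest absolute value and apply the claim in the first direction. From each entry obtained, apply it in the second direction, and so on. We get at least $(N/2)^{1-\eta}\ge N^{1-\delta}$ distinct entries of absolute value at least
$$Q^{-l}\|W\|_\infty\ge Q^{-2l}|\lambda\cdot w|.$$
At each of these positions, $w'$ or $w''$ has an entry of at least half this size. □

### B. Coding of numbers

We code a real number $y\in[0,2^B)$ by a random *block* of $4B$ bits $x_{j,i}$, where $0\le j<B$ and $1\le i\le4$. The *value* of a block is the affine function
$$\mathrm{val}(x)=\sum_j2^j\,(x_{j,1}+x_{j,2}+x_{j,3}+x_{j,4}-2).$$
Let $y_j$ be the binary digits of $\lfloor y\rfloor$. A block is *plain* for $y$ if its $j$th group of four bits contains $2+y_j$ ones, for every $j$. Its value is then $\lfloor y\rfloor$.

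Write $e_{j,i}$ for the unit vectors. The following $4B$ vectors are called *moves*:
$$e_{0,1},\qquad e_{j,i}-e_{j,1}\quad(i=2,3,4),\qquad e_{j+1,1}-e_{j,1}-e_{j,2}\quad(j<B-1).$$
The first raises the value by one, and the others preserve it.

For a move to be applicable, a group must have at most two prescribed ones and at most one prescribed zero. Hence for every $y$ and every move $v$ there is a plain block $x^0$ such that $x^0+v$ is binary. Take the lexicographically first one. To form $\mathrm{code}(y)$, choose a uniformly random move $v$ and a fair coin $\beta\in\{0,1\}$, and output $x^0+\beta v$. We always have
$$|\mathrm{val}(\mathrm{code}(y))-y|\le1.\tag{1}$$
A vector is coded coordinate by coordinate, with independent choices.

The identity
$$e_{j+1,1}=2e_{j,1}+(e_{j,2}-e_{j,1})+(e_{j+1,1}-e_{j,1}-e_{j,2})$$
shows by induction that every unit vector is an integer combination of moves, with coefficients of absolute value at most $2^B$. So the moves form a basis, and every block has an expansion
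$$x=\sum_vc_v(x)\,v,\qquad c_v(x)\in\mathbb Z,\quad|c_v(x)|\le4B\,2^B.\tag{2}$$

### C. The random task

Let $P$ be the orthogonal projection onto $L$, and put
$$\alpha=\frac{h-1}{h+1},\qquad\rho=N^{\alpha-1-\delta},\qquad U=\rho N^{1-\delta}=N^{\alpha-2\delta},\qquad t=\lfloor NU\rfloor,\qquad\gamma=N^{-\delta}.$$
Let $\sigma=8hN\Lambda^2$ and $V=\sigma N$. Let $B$ be least with $2^B\ge4hNV$, so that $\log_2N\le B=O(N^\delta)$.

We regard a vector of $\mathbb R^{hN}$ as $h$ *parts* of length $N$. The construction has three ingredients.

- The *signal* is $\xi=(2\Lambda P\lambda,\dots,2\Lambda P\lambda)$.
- The *noise* is $Z=(Pz_1,\dots,Pz_h)$. All entries of $z_1,\dots,z_h\in\mathbb R^N$ are independent. Each is zero with probability $1-\rho$, and otherwise uniform on $[0,\sigma]$.
- The *offsets* $m_1,\dots,m_N$ are drawn once, independently and uniformly, from the box $\Omega=[V,2^B-V)^{hN}$.

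Given the offsets, an item is drawn as follows. Choose $k\in\{1,\dots,N\}$ and $b\in\{-1,1\}$ uniformly, take fresh noise, and set
$$Y=m_k+b\,\xi+Z.$$
Since $\|b\xi+Z\|_\infty\le2\Lambda^2+\sigma\sqrt N\le V$, all coordinates of $Y$ lie in $[0,2^B)$. The stimulus is the unit vector $e_k\in\{0,1\}^N$ followed by $\mathrm{code}(Y)$. The response is $(1+b)/2$. The code has $s'=4BhN$ bits, so $s=N+s'=O(N^{1+\delta})$.

The task $T_\varphi$ consists of $t$ independent items. When all other choices are fixed, the coins of an item give $2^{hN}$ different stimuli. Hence all $t$ stimuli are distinct, except with probability $t^22^{-hN}$.

The task can be sampled in polynomial time. The matrix $P$ is rational, so polynomially many digits of the random variables determine every coordinate of every $Y$ to within $2^{-N}$, except with exponentially small probability. Each coordinate of an offset is uniform on an interval of integer length and independent of $b\xi+Z$. So this error changes a given integer part with probability at most $2^{1-N}$. We may therefore analyse the ideal distribution.

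### D. Satisfiable formulas

An offset has $hN$ coordinates, but a neuron that knows $w$ needs to store only one number about it.

**Proposition III.2** *If $\varphi$ is satisfiable, then with probability $1-o(1)$ the task $T_\varphi$ is performed by a network of type $(s,h,1)$ whose output neuron is a conjunction.*

Proof. Take $w$ from Proposition III.1(i). Let $\tilde Y_r$ be the vector of the values of the blocks in part $r$, and let $m_{k,r}$ be part $r$ of $m_k$. Hidden neuron $r$ fires if
$$w\cdot\tilde Y_r-w\cdot m_{k,r}>0.$$
The left side is affine in the stimulus, since its second term is a weight on the $k$th input site. By (1) and $Pw=w$, it is within $\Lambda$ of
$$2b\Lambda\,(\lambda\cdot w)+w\cdot z_r.$$
As $w\cdot z_r\ge0$, all hidden neurons fire when $b=1$. When $b=-1$, neuron $r$ is silent provided that $z_r$ vanishes on the support of $w$. This condition fails with probability at most $\rho N^\delta$, independently for each $r$. So the conjunction errs on some item with probability at most
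$$t(\rho N^\delta)^h\le N^{1+\alpha-2\delta+h(\alpha-1)}=N^{-2\delta}.\qquad\square$$

## IV. Loading into oversized networks

Everything that an FCL network knows about a stimulus passes through its first layer. We first show that, for an unsatisfiable formula, a short summary of the stimulus is useless if it comes from a small family. Then we show that the first layer can be replaced by such a summary.

### A. Short summaries

For a map $g$ on $\{0,1\}^{s'}$ and $m\in\Omega$, let $\mathrm{dist}(g,m)$ be the total variation distance between
$$g(\mathrm{code}(m+\xi+Z))\quad\text{and}\quad g(\mathrm{code}(m-\xi+Z)).$$

**Proposition IV.1** *Let $\varphi$ be unsatisfiable, and let $g$ take at most $2^{U/4}$ values. For $m$ uniform in $\Omega$,*
$$\Pr[\mathrm{dist}(g,m)>\gamma/2]\le e^{-U/4}.$$

Proof. Let $\chi(u)=\mathbb E\,e^{iu\cdot Z}$. We first show that
$$|u\cdot\xi|\ge1/N\quad\text{implies}\quad|\chi(u)|\le e^{-U/2}.\tag{3}$$
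We have $u\cdot\xi=2\Lambda\sum_r\lambda\cdot Pu_r$, so some part $u_r$ satisfies $|\lambda\cdot Pu_r|\ge1/(2hN\Lambda)$. By Proposition III.1(ii), at least $N^{1-\delta}$ entries of $Pu_r$ have absolute value at least $4/\sigma$. At such frequencies the characteristic function of the uniform distribution on $[0,\sigma]$ has modulus at most $1/2$. Since $u\cdot Z=\sum_rPu_r\cdot z_r$, independence gives $|\chi(u)|\le(1-\rho/2)^{N^{1-\delta}}\le e^{-U/2}$.

For each value $c$ of $g$, put $f_c(y)=\Pr[g(\mathrm{code}(y))=c]$ on $[0,2^B)^{hN}$, and $f_c=0$ elsewhere. Put $F_c(y)=\mathbb E f_c(y+Z)$. Then $F_c\ge0$, $\sum_cF_c\le1$, and
$$\mathrm{dist}(g,m)=\tfrac12\sum_c|F_c(m+\xi)-F_c(m-\xi)|.$$

Fix a real Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform satisfies $0\le\hat\psi\le1$ and equals 1 on $[-1,1]$. Let $\psi_N(x)=\psi(x/N)/N$. Split $F_c=F_c^0+F_c^1$, where
$$F_c^0(y)=\int F_c(y-x\xi)\,\psi_N(x)\,dx.$$
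The first terms hardly change along the signal. Indeed $\sum_cF_c\le1$ gives, for every $m$,
$$\tfrac12\sum_c|F_c^0(m+\xi)-F_c^0(m-\xi)|\le\tfrac12\int|\psi_N(x+1)-\psi_N(x-1)|\,dx\le\frac{\|\psi'\|_1}N\le\frac\gamma4.$$

The Fourier transform of $F_c^1$ is $\hat f_c(u)\,\chi(u)\,(1-\hat\psi(Nu\cdot\xi))$, which vanishes when $|u\cdot\xi|\le1/N$. By (3) and Plancherel's theorem,
$$\|F_c^1\|_2^2\le e^{-U}\|f_c\|_2^2\le e^{-U}2^{BhN}.$$
The volume of $\Omega$ is $2^{BhN}(1-2V/2^B)^{hN}\ge2^{BhN}/2$. So the Cauchy–Schwarz inequality gives $\mathbb E_m|F_c^1(m\pm\xi)|\le\sqrt2\,e^{-U/2}$. By Markov's inequality, the terms $F_c^1$ contribute more than $\gamma/4$ to the distance with probability at most
$$(4/\gamma)\,2^{U/4}\sqrt2\,e^{-U/2}\le e^{-U/4}.$$
The last step uses $2<e$ and the fact that $U$ is a positive power of $N$. □

Since the $N$ offsets are independent, this bound can be raised to a power close to $N$.

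**Proposition IV.2** *Let $\varphi$ be unsatisfiable. Let $\mathcal K$ be a family of maps on stimuli, fixed independently of the offsets. Suppose that each map takes at most $2^{U/4}$ values and that $\ln|\mathcal K|\le\gamma NU/16$. Then, with probability $1-o(1)$ over the offsets, every function of every $g\in\mathcal K$ answers a random item correctly with probability at most $1/2+\gamma/2$.*

Proof. Call $k$ *bad* for $g$ if $\mathrm{dist}(g(e_k,\cdot),m_k)>\gamma/2$. For fixed $g$ these events are independent. By Proposition IV.1, at least $\gamma N/2$ of them occur with probability at most $2^Ne^{-\gamma NU/8}$. Summing over $\mathcal K$ gives at most $2^Ne^{-\gamma NU/16}$, which is $o(1)$ because $\gamma U\to\infty$.

Outside this event, the mean distance over $k$ is at most $\gamma$ for every $g$. The best guess of $b$ from $k$ and the value of $g$ is correct with probability $1/2$ plus half of this mean. □

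### B. Rounding of neurons

There are $2^{\Theta(s^2)}$ threshold functions of $s$ bits. This is too many for Proposition IV.2, even for a single neuron. The random moves in our coding reduce the exponent to nearly $s$.

**Proposition IV.3** *There is a family $\mathcal G$ of Boolean functions on stimuli, independent of the offsets, with $\ln|\mathcal G|\le N^{1+4\delta}$ and the following property. For every neuron $f$ reading the stimulus there is a $g\in\mathcal G$ such that, for all $k$ and all $y\in[0,2^B)^{hN}$, the functions $f$ and $g$ disagree on $(e_k,\mathrm{code}(y))$ with probability at most $N^{-2}$.*

Proof. The neuron fires on $(e_k,x)$ if $a\cdot x>\theta_k$, for some real $a$ and $\theta_1,\dots,\theta_N$. Regard the moves of all blocks as $s'$ vectors in $\mathbb Z^{s'}$, and put $a_v=a\cdot v$. For a set $S$ of moves let
$$\mathrm{gap}(S)=\min\Bigl\{\Bigl|\sum_{v\in S}\tau_va_v\Bigr|:\ \tau\in\{-1,0,1\}^S,\ \tau\ne0\Bigr\},$$
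with $\mathrm{gap}(\emptyset)=\infty$. Let $K=\lceil16B\ln N\rceil$. Let $\Delta$ be the largest gap of a set of $K$ moves, attained by $S^*$.

First we round the weights at the scale $\Delta$. Let $S$ be maximal under inclusion among the sets with gap greater than $\Delta$. Then $|S|<K$. By maximality, every move $v$ satisfies
$$a_v=\sum_{u\in S}\tau_{vu}a_u+r_v,\qquad\tau_{vu}\in\{-1,0,1\},\quad|r_v|\le\Delta.$$
Put $M=12Bs'2^B$, and choose integers $|j_v|\le M$ with $|r_v-j_v\Delta/M|\le\Delta/M$. Using the coefficients in (2), define
$$\ell(x)=\sum_{u\in S}a_u\Bigl(\sum_v\tau_{vu}c_v(x)\Bigr)+\frac\Delta M\Bigl(\sum_vj_vc_v(x)\Bigr).\tag{4}$$
Since $\sum_v|c_v(x)|\le M/3$, we have $|\ell(x)-a\cdot x|\le\Delta/3$ for all binary $x$. Let $g(e_k,x)=1$ if $\ell(x)>\theta_k$, and $g(e_k,x)=0$ otherwise.

Next we bound the disagreement. If $\Delta=0$ there is none. Otherwise it requires $|a\cdot x-\theta_k|\le\Delta/3$. Let $J$ be the number of blocks whose chosen move lies in $S^*$. Fix all chosen moves, and the coins of the other blocks. Then $a\cdot x$ takes $2^J$ equally likely values, any two of them at least $\Delta$ apart. At most one is within $\Delta/3$ of $\theta_k$. If block $i$ has $K_i$ of the moves in $S^*$, the probability of disagreement is therefore at most
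$$\mathbb E\,2^{-J}=\prod_i\Bigl(1-\frac{K_i}{8B}\Bigr)\le e^{-K/(8B)}\le N^{-2}.$$

Finally we count the functions $g$ that can arise. There are at most $(3^K(2M+1))^{s'}$ choices of the integers $\tau_{vu}$ and $j_v$. They determine the at most $K$ bracketed sums in (4), which are integers of absolute value at most $M^2$. For each $k$, the function $g$ is a threshold function of these sums. By the bound of Section II.D it can be chosen in at most $(2M^2+1)^{K(K+1)}$ ways. As $\log M=O(B)$,
$$\ln|\mathcal G|=O\bigl(s'(K+B)+NK^2B\bigr)=O(NB^3\log^2N)\le N^{1+4\delta}.\qquad\square$$

### C. Results

**Theorem IV.1** *Fix an integer $h\ge2$ and a rational $0<\varepsilon<1/4$. A randomized polynomial time algorithm maps a 3-CNF formula $\varphi$ to a binary task with $t$ items and stimulus size $s$. The numbers $s$ and $t$ depend only on $\varphi$, and $t\ge s^{2h/(h+1)-\varepsilon}$. With probability $1-o(1)$ the task is well defined and the following hold.*

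*(a) If $\varphi$ is satisfiable, the task is performed by an FCL network of type $(s,h,1)$ whose output neuron is a conjunction.*

*(b) If $\varphi$ is unsatisfiable, every FCL network with at most $t^{1/2-1/(2h)-\varepsilon}$ neurons, of any depth and with any real weights, has score at most $1/2+t^{-\varepsilon/30}$.*

*(c) If $\varphi$ is unsatisfiable, the same bound holds for all members of any family $\mathcal H$ of at most $2^{t^{1-\varepsilon}}$ Boolean functions that is fixed before the random choices are made.*

Proof. The task is $T_\varphi$, and (a) is Proposition III.2. Note that $1+\alpha=2h/(h+1)$, that $N\le t\le N^{1+\alpha}\le N^2$, and that $s\le N^{1+2\delta}$. Hence
$$s^{1+\alpha-\varepsilon}\le N^{1+\alpha-6\delta}\le t,\qquad2\gamma\le t^{-\varepsilon/30},$$
$$t^{1/2-1/(2h)-\varepsilon}\le N^{\alpha-\varepsilon}\le n:=\lfloor UN^{-6\delta}\rfloor.$$

For (b), let $\mathcal K$ consist of all $n$-tuples of members of $\mathcal G$. Each takes at most $2^n\le2^{U/4}$ values, and $\ln|\mathcal K|\le UN^{1-2\delta}\le\gamma NU/16$. Fix offsets for which the conclusion of Proposition IV.2 holds.

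Take any FCL network with at most $n$ neurons. Replace each neuron of its first layer by the function given in Proposition IV.3. The answer to a random item changes with probability at most $nN^{-2}\le\gamma/2$. The new answer is a function of a member of $\mathcal K$. So the original network is correct with probability at most $1/2+\gamma$.

It remains to pass from the distribution to the task. Fix $2t$ stimuli, and choose the neurons of a network one after another. Each has at most $s+n$ possible inputs, whose values on these stimuli are already determined. So all the networks together divide the stimuli in at most $\Pi=n(2t)^{n(s+n+1)}$ ways, and
$$\ln\Pi=O(UN^{1-5\delta}\log N)=o(\gamma^2t).$$
Given the offsets, the items are independent. By the VC inequality, with probability $1-o(1)$ every score is at most $1/2+2\gamma$.

For (c), we have $\ln|\mathcal H|\le tN^{-10\delta}$. This is both at most $\gamma NU/16$ and $o(\gamma^2t)$. Apply Proposition IV.2 with $\mathcal K=\mathcal H$, and then the VC inequality with $\Pi=|\mathcal H|$. □

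**Theorem IV.2** *Fix $h\ge2$ and $0<\varepsilon<1/4$. Unless NP = RP, no randomized polynomial time algorithm can do any of the following.*

*(i) Load every task performable by type $(s,h,1)$ into some FCL network with at most $t^{1/2-1/(2h)-\varepsilon}$ neurons.*

*(ii) Find, for every such task, a Boolean circuit of at most $s^{2h/(h+1)-\varepsilon}$ two-input gates that performs it.*

*(iii) Approximate $\nu(T)$ within the factor $t^{1/2-\varepsilon}$.*

*Statements (i) and (ii) remain true if only a fixed score above $1/2$ is required.*

Proof. By decreasing $\varepsilon$ we may take it rational. For (i), run the algorithm on $T_\varphi$ for its allowed time, and check the size and the score of its output. By Theorem IV.1 this decides $\varphi$ with bounded error.

For (ii), do the same with $\varepsilon/4$ in Theorem IV.1. The circuits in question have descriptions of $O(s^{1+\alpha-\varepsilon}\log s)$ bits, while $t^{1-\varepsilon/4}\ge s^{1+\alpha-3\varepsilon/4}$. So part (c) applies.

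For (iii), use Theorem IV.1 with $\varepsilon/4$ and a number $h\ge1/\varepsilon$ of hidden neurons. It separates $\nu(T)\le h+1$ from $\nu(T)>t^{1/2-3\varepsilon/4}$. □

For the three-node network, the bounds in (i) and (ii) are $t^{1/4-\varepsilon}$ neurons and $s^{4/3-\varepsilon}$ gates.

## V. Larger networks: loading in polynomial time

The exponent $1/2$ cannot be raised, because slightly more than $\sqrt t$ neurons can store any task. The following construction combines a Bloom filter [18] with the usual way of computing a parity when the sum of the inputs stays in a short range [19].

**Theorem V.1** *Every well-defined task with $t\ge2$ items can be loaded, in expected polynomial time, into an FCL network with four hidden layers and $O(\sqrt t\,\log^{5/2}t)$ neurons.*

Proof. Select greedily at most $t-1$ input sites that distinguish the stimuli, and give weight zero to the rest. Let $q$ be a power of two with $2t\le q^2<8t$. Choose $J=\lceil\log_2(4t)\rceil$ independent random $\mathbb F_2$-linear maps from the selected bits to $2\log_2q$ bits. Read the value of each map as a cell of its own $q\times q$ table, and mark the cells reached by stimuli with response 1.

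A stimulus with response 0 reaches a marked cell of a given table with probability at most $t/q^2\le1/2$. So, with probability at least $3/4$, no such stimulus reaches marked cells in all $J$ tables. Repeat the choice until this holds.

The maps consist of $O(\log^2t)$ parities. Give random signs to the variables of each parity. By Hoeffding's inequality, with probability at least $1/2$ its signed sum lies in $[-W,W]$ on all $t$ stimuli, where $W=\lceil3\sqrt{t\ln t}\,\rceil$. Repeat this too, separately for each parity, until it holds.

The first layer compares each signed sum with every integer in $[-W,W]$. On the stimuli of the task, each parity is an affine function of these comparisons, so the second layer computes it with one neuron. The third layer has, for each table, $q$ row indicators and $q$ column indicators. The fourth has one neuron for each row of each table. It adds the indicator of its row to the indicators of the columns marked in that row, and fires if the sum is 2.

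At most one neuron per table fires in the fourth layer, and one does exactly when the cell reached is marked. The output neuron tests whether $J$ of them fire. The total number of neurons is $O(W\log^2t+qJ)$. □

## VI. Conclusion

The hardness found in [2] for threshold networks needs neither a narrow layer nor "don't care" symbols, and it persists almost until the network is large enough to store the task by rote. The least number of neurons can be approximated within $t^{1/2+o(1)}$ and, unless NP = RP, not within $t^{1/2-\varepsilon}$. The lower bound holds even when the optimum is a constant depending only on $\varepsilon$.

Three questions remain. Our exponent reaches $1/2$ only as $h$ grows, and for the three-node network the truth lies between $1/4$ and $1/2$. Networks whose deeper neurons also read the stimulus are covered by Theorem IV.1(c) only when they have short descriptions. Finally, we do not know whether the reduction can be made deterministic.
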